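\documentclass{article}
\usepackage{times}
\usepackage[utf8]{inputenc}
\usepackage[small]{caption}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{tikz}
\usepackage[hidelinks]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\title{On the Unavoidability of Majority Illusion\\ in Social Networks of Moderate Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent is under majority illusion when a strict majority of its neighbours hold an opinion that is in a strict minority in the whole network. Call a network immune if no assignment of opinions puts more than half of its agents under illusion. In this paper we show that mild conditions on the degrees rule out immunity, however the edges are arranged. Namely, for every $\varepsilon>0$ there is a constant $K$ such that a network of $n$ agents is not immune if at least $(\frac12+\varepsilon)n$ of them have between $K$ and $n/K$ neighbours. The same holds if that many have at least $K$ neighbours and none has more than $(\frac12-\varepsilon)n$. We also show that a regular network can be immune only if its degree is below $K$, above $n-K$, or within $\varepsilon n$ of $n/2$. All three ranges contain immune networks.
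\end{abstract}

\section{Introduction}

People estimate public opinion from the opinions of their contacts, and the placement of those contacts can decide a vote \citep{stewart}. In the extreme case, an opinion that most people reject looks like the winner to most people. \citet{lerman} named this effect \emph{majority illusion}. They traced it to well-connected members of the minority, who are counted in many neighbourhoods at once. Unequal popularity is not necessary for it, however, as Figure~\ref{fig:petersen} shows.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=0.8,semithick]
\foreach \j in {0,...,4}{
  \coordinate (o\j) at ({90+72*\j}:1.8);
  \coordinate (p\j) at ({90+72*\j}:0.9);
  \draw (o\j)--(p\j);}
\draw (o0)--(o1)--(o2)--(o3)--(o4)--cycle;
\draw (p0)--(p2)--(p4)--(p1)--(p3)--cycle;
\foreach \v in {o0,o2,p3,p4}{\filldraw[fill=red!35,draw=red!60!black] (\v) circle (0.19);}
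\foreach \v in {o1,o3,o4,p0,p1,p2}{\filldraw[blue!60!black] (\v) circle (0.19);}
\end{tikzpicture}
\caption{Everyone has three neighbours. Blue (dark) wins by six to four, but all six blue agents see a red (light) majority.}\label{fig:petersen}
\end{figure}

\citet{grandi22} started the computational study of the phenomenon, with the aim of designing networks that inform their members accurately. They proved that for every rational $q\in(\frac12,1]$ it is NP-complete to decide whether some assignment of opinions puts a $q$-fraction of the agents under illusion. They also proved that removing a given illusion with few edge changes is NP-complete. A designer, though, seldom knows the opinions in advance, and one network carries many debates. What the designer needs is a network that is \emph{immune}, in the sense that no assignment puts more than half of its agents under illusion.

Which networks are immune is the question studied by \citet{venema25}. Using maximum cuts, they showed that every network admits a \emph{weak} illusion for most agents, in which ties may count as errors. For the strict notion, they showed that cycles and complete networks are immune, that connected bipartite networks of odd order at least three are not, and that for most choices of size and degree \emph{some} regular network is not. To our knowledge, it has remained open whether large sparse networks in which everyone has many contacts can be made immune by a suitable choice of edges, even among regular networks.

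\paragraph{Our contribution.}
We show that they cannot. For every $\varepsilon>0$ there is a constant $K$ such that a network of $n$ agents is not immune if
\begin{itemize}
\item[(a)] at least $(\frac12+\varepsilon)n$ agents have degree between $K$ and $n/K$, or
\item[(b)] at least $(\frac12+\varepsilon)n$ agents have degree at least $K$, and no degree exceeds $(\frac12-\varepsilon)n$.
\end{itemize}
In both cases at least $n/2+n/\sqrt m$ agents can be put under illusion, where $m$ is the median degree (Theorem~\ref{thm:main}). Nothing is assumed about clustering, expansion or assortativity, and (a) allows hubs of any size. The same statement holds with non-neighbours in place of neighbours. Consequently, a $d$-regular network can be immune only if $d<K$, $d>n-K$ or $|d-n/2|<\varepsilon n$. Each $\frac12$ in (a) and (b) is best possible, and some lower bound on the degrees is necessary. Our constant $K$ is very large, and we do not compute it.

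Two obstacles have to be overcome. The first is ties: under random opinions, an agent of even degree $d$ sees a tie with probability of order $1/\sqrt d$. The second is symmetry: under random opinions, each agent is as likely to see one majority as the other. We must break this symmetry by more than the ties cost, while keeping the two opinions balanced and knowing nothing about how neighbourhoods overlap.

\paragraph{Other related work.}
The result touches on several other lines of research.

{\em Detection and Elimination.} Parameterised algorithms and lower bounds for detecting illusion are given by \citet{grandi25} and \citet{schierreich}. Removing an illusion when the opinions are known is studied by \citet{dippel}, \citet{fioravantes} and \citet{jana}. \citet{venema26} show that in locally converging networks, independent and identically biased opinions are unlikely to mislead most agents, whereas opinions that depend on degrees can do so. We consider arbitrary networks and the worst assignment of opinions.

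{\em Opinion Dynamics.} \citet{auletta} show that, with few exceptions, every network lets some minority overturn the majority through a suitably chosen sequence of individual updates. Under (a) or (b), our theorem gives a strict minority that becomes a strict majority in one synchronous round.

{\em Majority Domination.} A theorem of Alon, published by \citet{broere}, says that every connected graph has a $\pm1$ labelling of total at most $2$ that is positive on at least half of the \emph{closed} neighbourhoods. There, a node's own label breaks ties. The analogous parameter for open neighbourhoods was introduced by \citet{xing}, who gave lower bounds. Our theorem shows that it is negative under (a) or (b).

{\em Improving on Random Assignments.} Letting one part of a random assignment steer another is a familiar device in constraint satisfaction \citep{barak}. Choosing random perturbations according to second-order information is in the spirit of \citet{subag}. Our first step, which deals with unequal degrees, is a quantitative form of the friendship paradox \citep{feld}, as used by \citet{lerman}.

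\paragraph{Paper structure.}
Section~\ref{sec:prelim} fixes notation and lists the standard tools we use. Section~\ref{sec:constructing} proves the main theorem. Section~\ref{sec:avoiding} draws consequences for network design and examines the hypotheses. Section~\ref{sec:conclusions} lists open problems. The proofs of two analytic lemmas are in the appendix.

\section{Preliminaries}\label{sec:prelim}

We use the model of \citet{grandi22}. A \emph{social network} is a finite undirected graph $(N,E)$ without loops, with $n=|N|$ agents. The set of neighbours of $i$ is $E(i)$. The \emph{degree} of $i$ is $|E(i)|$, and its \emph{co-degree} is $n-|E(i)|$. The \emph{median} of $n$ numbers is the $\lceil n/2\rceil$-th largest of them.

\paragraph{Labellings.}
A \emph{labelling} is a vector $x\in\{-1,1\}^N$, where $1$ stands for red and $-1$ for blue. For any vector $x$ and any $S\subseteq N$ we write $x(S)=\sum_{u\in S}x_u$. Agent $i$ is \emph{under illusion} if $x(N)$ and $x(E(i))$ are non-zero and have opposite signs. By symmetry we may assume that blue wins, so the condition reads $x(N)<0<x(E(i))$. A network \emph{admits a $q$-majority illusion} if some labelling puts at least $qn$ agents under illusion.

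\begin{definition}[Immunity]
A network is \emph{immune} if every labelling puts at most $n/2$ agents under illusion.
\end{definition}

In the terminology of \citet{venema25}, the immune networks are those on which no majority-majority illusion is possible.

\begin{definition}[Moderate degrees]\label{def:moderate}
Numbers $(d_i)_{i\in N}$ are \emph{$(\varepsilon,K)$-moderate} if one of the following holds:
\begin{itemize}
\item[(a)] $K\le d_i\le n/K$ for at least $(\frac12+\varepsilon)n$ agents $i$;
\item[(b)] $d_i\ge K$ for at least $(\frac12+\varepsilon)n$ agents $i$, and $d_i\le(\frac12-\varepsilon)n$ for all $i$.
\end{itemize}
\end{definition}

\paragraph{Tools.}
We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix. Let $Z$ be a standard normal variable, and let
\[
\Psi(z)=\frac1{\sqrt{2\pi}}\int_0^z e^{-s^2/2}\,ds .
\]
On the real line $\Psi$ is odd, increasing and $\frac12$-Lipschitz, and $\Psi(z)\ge z/3$ on $[0,1]$. We use four textbook facts.
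\begin{itemize}
\item \emph{Berry--Esseen theorem.} Take a sum of $k$ independent variables with values in $[-1,1]$ and variances at least $\frac34$. Its distribution function is within $O(k^{-1/2})$ of the normal one with the same mean and variance.
\item \emph{Gaussian Poincar\'e inequality.} If $y$ is a Gaussian vector whose covariance matrix has norm at most $s$, and $F$ is Lipschitz, then $\Var F(y)\le s\,\Ex\|\nabla F(y)\|^2$.
\item \emph{Bernstein's inequality.} A real polynomial $p$ of degree at most $k$ satisfies $|p'(0)|\le k\max_{[-1,1]}|p|$.
\item \emph{Hermite polynomials.} Let $\He_k(h)=\Ex(h+\mathrm{i}Z)^k$. Then $\Ex\,\He_k(Z)^2=k!$. If $h,h'$ are jointly Gaussian standard normal variables with correlation $\rho$, then $\Ex[\He_k(h')\mid h]=\rho^k\He_k(h)$. For bounded $f$, the number $\Ex[f(Z)\He_k(Z)]$ is the $k$-th derivative of $s\mapsto\Ex f(Z+s)$ at $0$.
\end{itemize}

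\section{Constructing Illusion}\label{sec:constructing}

We treat degrees and co-degrees together. Let either $S_i=E(i)$ for all $i$, or $S_i=N\setminus E(i)$ for all $i$, and put $d_i=|S_i|$. In both cases $u\in S_i$ if and only if $i\in S_u$. Suppose that $(d_i)$ is $(\varepsilon,K)$-moderate. Decreasing $\varepsilon$ preserves this property, so we may take $\varepsilon\le\frac14$.

Let $D$ be the $\lceil(\frac12+\varepsilon)n\rceil$-th largest of the $d_i$. Then $K\le D\le n$, at least $(\frac12+\varepsilon)n$ agents have $d_i\ge D$, and at least $n/4$ have $d_i\le D$. Throughout, $K$ is large in terms of $\varepsilon$, constants in $O(\cdot)$ depend only on $\varepsilon$, and $o(\cdot)$ refers to $K\to\infty$, uniformly over networks. We assume that
\begin{equation}\tag{A}\label{eq:A}
\text{every labelling puts fewer than } \frac n2+\frac n{\sqrt D}\text{ agents under illusion,}
\end{equation}
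and derive a contradiction. Lemmas~\ref{lem:core}--\ref{lem:skew} are stated under these assumptions.

The plan is as follows. We first show that \eqref{eq:A} leaves little room for unequal popularity. We then show that it limits what can be gained from correlated random opinions, and we test this limit twice. The first test shows that most neighbourhoods lie close to a subspace of small dimension. The second uses that subspace to exceed the limit.

\paragraph{From biases to labellings.}
A \emph{bias} is a vector $\mu\in[-\frac12,\frac12]^N$ with $\mu(N)=0$. For $\emptyset\ne S\subsetneq N$, define $V_\mu(S)$ and $\tau_\mu(S)>0$ by
\[
V_\mu(S)=\sum_{u\in S}(1-\mu_u^2),\qquad
\frac1{\tau_\mu(S)^2}=\frac1{V_\mu(S)}+\frac1{V_\mu(N\setminus S)} .
\]
We draw independent labels with means $\mu_u$ and condition on blue winning as narrowly as possible. This gives the next lemma, which is proved in the appendix.

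\begin{lemma}\label{lem:round}
For every bias $\mu$ there is a random labelling $x$ with $x(N)\in\{-1,-2\}$ such that, for all $\emptyset\ne S\subsetneq N$,
\[
\Pb\big(x(S)>0\big)=\frac12+\Psi\Big(\frac{\mu(S)}{\tau_\mu(S)}\Big)+O\big(\min\{|S|,n-|S|\}^{-1/2}\big).
\]
\end{lemma}

Let $0<\delta\le D$, and let $I$ be a set of agents with $\delta\le d_i\le n/2$. Define the \emph{gain} of a bias on $I$ as
\[
G_I(\mu)=\sum_{i\in I}\Psi\Big(\frac{\mu(S_i)}{\tau_\mu(S_i)}\Big).
\]
The ratio $\mu(S)/\tau_\mu(S)$ changes sign when $S$ is complemented, and also when $\mu$ is negated. So for one of $\mu$ and $-\mu$, the labelling of Lemma~\ref{lem:round} puts at least $|I|/2+|G_I(\mu)|-O(n/\sqrt\delta)$ agents under illusion in expectation. By \eqref{eq:A},
\begin{equation}\label{eq:gain}
|G_I(\mu)|\le\frac{n-|I|}2+O\big(n/\sqrt\delta\big).
\end{equation}

\paragraph{Unequal popularity.}
Agents of low degree are rarely seen, so making them bluer pays cheaply for making others redder. This is the idea behind the next lemma.

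\begin{lemma}\label{lem:core}
There are $\kappa>0$, depending only on $\varepsilon$, and a set $I\subseteq N$ such that:
\begin{itemize}
\item[(i)] $\kappa^2D\le d_i\le(1-\varepsilon)n/2$ for all $i\in I$, and $d_i\le D$ for at least $n/5$ agents of $I$;
\item[(ii)] $\sum_{i\in I}|S_i\cap B|/d_i=O(|B|+n/\sqrt D)$ for every $B\subseteq N$;
\item[(iii)] $|G_I(\mu)|=O(n/\sqrt D)$ for every bias $\mu$.
\end{itemize}
\end{lemma}

\begin{proof}
For $s>0$ let $X_s=\{i:d_i\le s\}$. Suppose that $X_s\neq\emptyset$, that $B\subseteq N$, and that $b>0$ and $b'=b|B|/|X_s|$ are both at most $\frac12$. Then $\mu=b\one_B-b'\one_{X_s}$ is a bias. Take $I$ and $\delta$ as in \eqref{eq:gain}. For $i\in I$ we have $\frac12\sqrt{d_i}\le\tau_\mu(S_i)\le\sqrt{d_i}$, and so
\[
\Psi\Big(\frac{\mu(S_i)}{\tau_\mu(S_i)}\Big)\ge\Psi\Big(\frac{b|S_i\cap B|}{\sqrt{d_i}}\Big)-\frac{b'|S_i\cap X_s|}{\sqrt{d_i}} .
\]
The sum of $|S_i\cap X_s|/\sqrt{d_i}$ over $i\in I\cap X_s$ is at most $|X_s|\sqrt s$. So is the sum over $i\in I\setminus X_s$, since $\sum_i|S_i\cap X_s|=\sum_{u\in X_s}d_u\le s|X_s|$ by symmetry. Hence \eqref{eq:gain} gives
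\begin{equation}\label{eq:transfer}
\sum_{i\in I}\Psi\Big(\frac{b|S_i\cap B|}{\sqrt{d_i}}\Big)\le2b|B|\sqrt s+\frac{n-|I|}2+O\big(n/\sqrt\delta\big).
\end{equation}

Choose $\alpha$ with $\Psi(\alpha)=\frac12-\frac\varepsilon8$, and put
\[
\kappa=\min\Big\{\frac\varepsilon{16\alpha},\frac1{100}\Big\},\qquad X=X_{\kappa^2D},\qquad Y=\{i:d_i>(1-\varepsilon)n/2\}.
\]
In case (b) of Definition~\ref{def:moderate}, $Y$ is empty. In case (a), let $J=\{i:K\le d_i\le n/K\}$. Each $u\in Y$ has $|S_u\cap J|\ge\varepsilon n/2$, so $|Y|\varepsilon n/2\le\sum_{i\in J}d_i\le n^2/K$. In both cases $|Y|=o(n)$.

Suppose that $|X|\ge n/100$. Apply \eqref{eq:transfer} to the set $I_0=\{i\notin Y:d_i\ge D\}$, with $\delta=D$, $B=N$, $b=\alpha/\sqrt D$ and $s=\kappa^2D$. We get
\[
\frac{|I_0|}2-\frac{\varepsilon n}8\le\frac{\varepsilon n}8+\frac{n-|I_0|}2+o(n),
\]
which contradicts $|I_0|\ge(\frac12+\varepsilon)n-o(n)$. Thus $|X|<n/100$.

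From now on let $I=N\setminus(X\cup Y)$ and $\delta=\kappa^2D$. Suppose that $|X|\ge2n/\sqrt D$. Then \eqref{eq:transfer} applies with $B=N$, $b=1/\sqrt D$ and $s=\kappa^2D$. Its left side is at least $|I_0|\Psi(1)\ge n/6$, while its right side is at most $n/50+n/200+o(n)$. This is impossible, so $|X|<2n/\sqrt D$.

Next apply \eqref{eq:transfer} with any $B$, with $b=1/\sqrt D$ and with $s=D$, which is allowed since $|X_D|\ge n/4$. The $i$-th term on the left is at least $\Psi(\kappa|S_i\cap B|/d_i)$. Therefore
\begin{equation}\label{eq:visible}
\frac\kappa3\sum_{i\in I}\frac{|S_i\cap B|}{d_i}\le2|B|+\frac{|Y|}2+O\big(n/\sqrt D\big).
\end{equation}
In case (a), take $B=Y$. Each $u\in Y$ lies in $S_i$ for at least $\varepsilon n/4$ agents $i\in J\setminus X$. These agents belong to $I$ and have $d_i\le n/K$. So the left side of \eqref{eq:visible} is at least $\kappa\varepsilon K|Y|/12\ge4|Y|$. It follows that $|Y|=O(n/\sqrt D)$ in both cases, and so $n-|I|=O(n/\sqrt D)$. Now (i) follows from $|X_D|\ge n/4$, (ii) from \eqref{eq:visible}, and (iii) from \eqref{eq:gain}.
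\end{proof}

We fix this set $I$ for the rest of the section.

\paragraph{Neighbourhoods as vectors.}
For $i\in I$ put
\[
p_i=\frac{d_i}n,\qquad\sigma_i=\sqrt{d_i(1-p_i)},\qquad a_i=\frac{\one_{S_i}-p_i\one_N}{\sigma_i}.
\]
Then $a_i$ is a unit vector orthogonal to $\one_N$. Its entries satisfy $|a_i(u)|\le1/\sigma_i=O(D^{-1/2})$. The bound $p_i\le(1-\varepsilon)/2$ has two consequences. First, no two of these vectors are nearly opposite:
\begin{equation}\label{eq:opposite}
\rho_{ij}:=\ip{a_i}{a_j}=\frac{|S_i\cap S_j|-np_ip_j}{\sigma_i\sigma_j}
\ge-\sqrt{\frac{p_ip_j}{(1-p_i)(1-p_j)}}\ge-(1-\varepsilon).
\end{equation}
Second, each of them is skewed:
\begin{equation}\label{eq:skew}
\sum_ua_i(u)^3=\frac{1-2p_i}{\sigma_i}\ge\frac\varepsilon{\sigma_i}.
\end{equation}

\paragraph{Correlated noise.}
Let $g$ be a standard Gaussian vector in $\mathbb R^N$, and let $h_i=\ip{a_i}g$. Think of $g$ as a first draft of the opinions, in which $S_i$ leans red when $h_i>0$. We add noise whose correlations depend on $g$. The aim is that the noise should cancel within the sets that lean red and add up within those that lean blue. Red leads are then kept more often than blue ones, although no single agent is biased.

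The following quantity measures this effect. Put
\[
\ell=\ln D,\qquad t=\frac1\ell,\qquad\beta=\frac{t^2}{1-t^2},\qquad\omega(h)=he^{-\beta h^2/2}.
\]
Let $M=M(g)$ be a symmetric $N\times N$ matrix that is a bounded measurable function of $g$. Let $M^\circ$ be $M$ with its diagonal set to zero, and define
\[
\Lambda(M)=\sum_{i\in I}\Ex\big[\omega(h_i)\,a_i^{\top}M^\circ a_i\big].
\]
The next lemma converts Lemma~\ref{lem:core}(iii) into a bound on $\Lambda$. It is proved in the appendix.

\begin{lemma}\label{lem:noise}
If $\|M(g)\|\le R$ for all $g$, then $|\Lambda(M)|=O(R\,\ell^4n/\sqrt D)$.
\end{lemma}

\paragraph{The first test.}
Let $A=\sum_{i\in I}a_ia_i^\top$ and $L=\ell^{12}$. Let $P$ be the orthogonal projection onto the span of the eigenvectors of $A$ with eigenvalue above $L$, and let $Q=\Id-P$. Since $A$ is positive semidefinite and $\tr A\le n$,
\begin{equation}\label{eq:split}
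\tr P\le n/L,\qquad\Big\|\sum_{i\in I}(Qa_i)(Qa_i)^\top\Big\|=\|QAQ\|\le L .
\end{equation}
Put $\gamma=\varepsilon/4$, and let $F=\{j\in I:\|Qa_j\|\ge\gamma\}$ be the set of agents whose vectors are far from the range of $P$.

\begin{lemma}\label{lem:rank}
$|F|=O(n/L)$.
\end{lemma}

\begin{proof}
Let $k=2r+1$ be the least odd integer with $(1-\gamma^2/8)^k\le L^{-2}$, so $k=O(\log\ell)$. Let $f(h)=\He_k(h)$ for $|h|\le\ell$, and $f(h)=0$ otherwise. By Minkowski's inequality, $|f|\le(\ell+\sqrt k)^k\le(2\ell)^k$. We use the matrix
\[
M=\sum_{j\in F}f(h_j)\,(Qa_j)(Qa_j)^\top ,
\]
which has norm at most $L(2\ell)^k$ by \eqref{eq:split}. We have $a_i^\top M^\circ a_i=\sum_{j\in F}f(h_j)w_{ij}$, where
\[
w_{ij}=\ip{a_i}{Qa_j}^2-\sum_ua_i(u)^2\,(Qa_j)(u)^2 .
\]
By \eqref{eq:split}, $\sum_j\ip{a_i}{Qa_j}^2\le L$ for every $i$, and $\sum_j(Qa_j)(u)^2\le L$ for every $u$. Hence
\begin{equation}\label{eq:weights}
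\sum_{i\in I}\sum_{j\in F}|w_{ij}|\le2Ln .
\end{equation}

Let $c_k=\Ex[\omega(Z)\He_k(Z)]$. A Gaussian integral, with $\beta/(1+\beta)=t^2$, gives $\Ex\,\omega(Z+s)=(1+\beta)^{-3/2}se^{-t^2s^2/2}$. Taking the $k$-th derivative at $0$,
\[
|c_k|=(1+\beta)^{-3/2}\,t^{2r}\,\frac{(2r+1)!}{2^r\,r!}\ge\ell^{-k}.
\]
The variables $h_i$ and $h_j$ have correlation $\rho_{ij}$, so $\Ex[\omega(h_i)\He_k(h_j)]=c_k\rho_{ij}^k$. Since $|\omega|\le\ell$, the Cauchy--Schwarz inequality shows that replacing $\He_k$ by $f$ changes this expectation by at most $\ell\sqrt{2\cdot k!}\,e^{-\ell^2/4}\le|c_k|L^{-2}$. With \eqref{eq:weights}, this yields
\[
\frac{\Lambda(M)}{c_k}\ge\sum_{i\in I}\sum_{j\in F}w_{ij}\rho_{ij}^k-\frac{2n}L .
\]

Consider a pair with $\rho_{ij}\ge1-\gamma^2/8$. Then $\|a_i-a_j\|\le\gamma/2$, so
\[
\ip{a_i}{Qa_j}\ge\|Qa_j\|^2-\frac\gamma2\|Qa_j\|\ge\frac{\gamma^2}2,
\qquad w_{ij}\ge\frac{\gamma^4}4-\frac1{\sigma_i^2}\ge\frac{\gamma^4}8 .
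\]
All these pairs contribute positively, and those with $i=j$ contribute at least $\gamma^4|F|/8$ in total. Every other pair has $|\rho_{ij}|\le1-\gamma^2/8$ by \eqref{eq:opposite}, and so $|\rho_{ij}|^k\le L^{-2}$. Using \eqref{eq:weights} again,
\[
\frac{\Lambda(M)}{c_k}\ge\frac{\gamma^4}8|F|-\frac{4n}L .
\]
By Lemma~\ref{lem:noise}, the left side is at most
\[
\ell^k\cdot L(2\ell)^k\cdot O(\ell^4n/\sqrt D)=n\exp\big(O(\log^2\ell)-\ell/2\big)=o(n/L).
\]
The lemma follows.
\end{proof}

\paragraph{The second test.}
Because $P$ has small trace, most coordinates of $Pg$ are small. They can therefore be magnified considerably and still be used as entries of a bounded matrix. We use this to magnify the skew in \eqref{eq:skew}.

\begin{lemma}\label{lem:skew}
There is an $M$ with $\|M(g)\|\le2$ for all $g$ and $\Lambda(M)\ge\varepsilon\ell^5n/(10\sqrt D)$.
\end{lemma}

\begin{proof}
Let $B=\{u:P_{uu}>\ell^{-11}\}$, so $|B|\le n/\ell$ by \eqref{eq:split}. Put $W_u=\ell^5(Pg)_u$. Let $\Delta$ be the diagonal matrix with $\Delta_{uu}=\sin W_u$ for $u\notin B$ and $\Delta_{uu}=0$ for $u\in B$. We take $M=\Delta P+P\Delta$, which has norm at most $2$.

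Fix $i\in I$, and write $a=a_i$ and $v=Pa_i$. Then
\[
a^\top M^\circ a=2\sum_{u\notin B}\sin(W_u)\,a(u)\big(v(u)-P_{uu}a(u)\big).
\]
For $u\notin B$, the variable $W_u$ has variance $s^2=\ell^{10}P_{uu}\le1/\ell$. Its covariance with $h_i$ is $r=\ell^5v(u)$, and $r^2\le s^2$. Writing $W_u$ as $rh_i$ plus an independent centred normal variable, we compute
\begin{align*}
\Ex[\omega(h_i)\sin W_u]&=e^{-(s^2-r^2)/2}\,\Ex[\omega(Z)\sin(rZ)]\\
&=(1+\beta)^{-3/2}\,r\,e^{-(s^2-t^2r^2)/2}=\big(1+O(1/\ell)\big)\,\ell^5v(u).
\end{align*}
Since $|a(u)|\le1/\sigma_i$ and $\|v\|\le\|a\|=1$, it follows that
\[
\Ex\big[\omega(h_i)\,a^\top M^\circ a\big]=2\ell^5\Big(\sum_{u\notin B}a(u)v(u)^2+O\Big(\frac1{\ell\sigma_i}\Big)\Big).
\]
To compare this sum with \eqref{eq:skew}, note that
\[
\sum_u|a(u)|\,\big|v(u)^2-a(u)^2\big|\le\frac{\|a-v\|\,\|a+v\|}{\sigma_i}\le\frac{2\|Qa_i\|}{\sigma_i}
\]
and, since $a$ is negative outside $S_i$,
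\[
\sum_{u\in B}a(u)^3\le\frac{|S_i\cap B|(1-p_i)^3}{\sigma_i^3}\le\frac{|S_i\cap B|}{d_i\sigma_i}.
\]
Moreover $2\|Qa_i\|\le\varepsilon/2+2\cdot\one_F(i)$. Altogether,
\[
\Ex\big[\omega(h_i)\,a_i^\top M^\circ a_i\big]\ge\frac{2\ell^5}{\sigma_i}\Big(\frac\varepsilon2-2\cdot\one_F(i)-\frac{|S_i\cap B|}{d_i}-O(1/\ell)\Big).
\]

We now sum over $I$. By Lemma~\ref{lem:core}(i), at least $n/5$ agents of $I$ have $1/\sigma_i\ge D^{-1/2}$, and all have $1/\sigma_i=O(D^{-1/2})$. With Lemma~\ref{lem:core}(ii), we obtain
\[
\Lambda(M)\ge\frac{2\ell^5}{\sqrt D}\Big(\frac{\varepsilon n}{10}-O\Big(|F|+|B|+\frac n{\sqrt D}+\frac n\ell\Big)\Big).
\]
By Lemma~\ref{lem:rank} the error term is $O(n/\ell)$, which is below $\varepsilon n/20$ for large $K$.
\end{proof}

Lemma~\ref{lem:skew} gives a value of $\Lambda$ of order $\ell^5n/\sqrt D$, while Lemma~\ref{lem:noise} allows only order $\ell^4n/\sqrt D$. As $\ell\ge\ln K$, this is a contradiction for large $K$. So \eqref{eq:A} is false. Since $D$ is at most the median of the $d_i$, we have proved our main result.

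\begin{theorem}\label{thm:main}
For every $\varepsilon>0$ there is a $K$ with the following property. If the degrees of a network of $n$ agents are $(\varepsilon,K)$-moderate and have median $m$, then some labelling puts at least
\[
\frac n2+\frac n{\sqrt m}
\]
agents under illusion. In particular, the network is not immune. The same holds with co-degrees in place of degrees.
\end{theorem}

\section{Avoiding Illusion}\label{sec:avoiding}

We return to the designer who wants an immune network. Social networks are typically sparse, and their purpose is to give each member a fair number of contacts. Once that number passes an absolute constant, immunity is lost.

\begin{corollary}\label{cor:sparse}
There is an absolute constant $K_0$ such that no network with minimum degree at least $K_0$ and at most $n^2/K_0$ edges is immune.
\end{corollary}

\begin{proof}
Take $K$ from Theorem~\ref{thm:main} for $\varepsilon=\frac14$, and let $K_0=8K$. The degrees sum to at most $n^2/(4K)$, so at most $n/4$ of them exceed $n/K$. Hence condition (a) holds.
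\end{proof}

Rewiring can remove the illusion caused by a particular labelling. But as long as the new network meets the conditions of Corollary~\ref{cor:sparse}, another labelling misleads most of its agents. Also, for networks covered by Theorem~\ref{thm:main}, the detection problem of \citet{grandi22} has the answer ``yes'' for every $q\le\frac12+1/\sqrt m$.

Making all degrees equal removes the friendship paradox, but in general it does not give immunity.

\begin{corollary}\label{cor:regular}
For every $\varepsilon\in(0,\frac12)$ there is a $K$ such that no $d$-regular network with $K\le d\le n-K$ and $|d-n/2|\ge\varepsilon n$ is immune.
\end{corollary}

\begin{proof}
Condition (b) holds for the degrees if $d<n/2$, and for the co-degrees otherwise.
\end{proof}

\paragraph{Immune networks.}
Each of the three ranges that Corollary~\ref{cor:regular} leaves out contains immune networks. The first two examples below are due to \citet{venema25}.

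\begin{observation}\label{obs:immune}
The following networks are immune: cycles, complete networks, complete bipartite networks with equal sides, and networks in which at least half of the agents are isolated.
\end{observation}

\begin{proof}
Let $x(N)<0$. In a cycle, an agent under illusion has two red neighbours and each red agent is seen twice, so the agents under illusion are at most as many as the red ones. In a complete network, $x(E(i))=x(N)-x_i\le0$ for every $i$. In a complete bipartite network, one side has a negative sum, and nobody on the other side is under illusion. Finally, an isolated agent is never under illusion.
\end{proof}

The last example shows that the fraction $\frac12+\varepsilon$ in Definition~\ref{def:moderate} cannot be lowered to $\frac12$. The third shows that the bound $(\frac12-\varepsilon)n$ in (b) cannot be raised to $n/2$. Cycles show that the degrees need a lower bound of at least $3$.

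\paragraph{Small odd degrees.}
When the degree is odd there are no ties, and a direct argument closes the gap between $3$ and $K$ for large regular networks.

\begin{observation}\label{obs:odd}
For every odd $d\ge3$, only finitely many $d$-regular networks are immune.
\end{observation}

\begin{proof}
Greedily choose $\Omega(n/d^4)$ agents at pairwise distance at least $5$, and a triple of neighbours of each. No neighbourhood meets two triples. Draw $x$ uniformly, subject to the labels in each triple having product $-1$. The labels are uniform and pairwise independent, so $\Ex|x(N)|\le\sqrt n$.

A neighbourhood that contains no whole triple has a red majority with probability $\frac12$. A triple sums to $1$ with probability $\frac34$, and to $-3$ otherwise. Let $U$ be a sum of $d-3$ independent uniform signs. A neighbourhood that contains a triple has a red majority with probability
\[
\tfrac34\Pb(U\ge0)+\tfrac14\Pb(U\ge4)=\tfrac12+\tfrac14\big(\Pb(U=0)-\Pb(U=2)\big)>\tfrac12 .
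\]
So in expectation at least $(\frac12+c)n$ agents see a red majority, where $c>0$ depends only on $d$. Turning at most $|x(N)|+1$ red agents blue makes blue win, and affects at most $d(\sqrt n+1)$ neighbourhoods in expectation. This is less than $cn$ for large $n$.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

We have shown that every network with moderate degrees or co-degrees has a labelling under which most agents see the losing opinion as the strict winner. For such networks, the arrangement of the edges may affect how likely or how large an illusion is, but it cannot make the network immune. Several questions remain.

\begin{itemize}
\item How small can the lower bound on the degrees be? By Corollary~\ref{cor:regular} and Observation~\ref{obs:odd}, arbitrarily large immune networks of a fixed degree $d\ge3$ can exist only for finitely many even $d$. We do not know whether they exist for $d=4$.

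\item The fraction $\frac12+1/\sqrt m$ tends to $\frac12$ as the median degree grows. We do not know whether some fixed $q>\frac12$ works for all the networks of Corollary~\ref{cor:sparse}.

\item Which networks with all degrees close to $n/2$ are immune? Both \eqref{eq:opposite} and \eqref{eq:skew} lose their force there. One may ask whether immunity requires most agents to have a partner with a nearly complementary neighbourhood.

\item The symmetry of the edges is used only in Lemma~\ref{lem:core}. It would be useful to know whether Theorem~\ref{thm:main} extends to directed networks, where following need not be mutual.
\end{itemize}

\section*{Appendix}

\subsection*{Proof of Lemma~\ref{lem:round}}

\begin{proof}
Let $\xi_u\in\{-1,1\}$ be independent with means $\mu_u$. Let $s_0\in\{-1,-2\}$ have the parity of $n$, and let $x$ be $\xi$ conditioned on $\xi(N)=s_0$. The estimate is trivial for bounded $n$, so let $n$ be large. For non-empty $T\subseteq N$, let $\varphi_T$ be the normal density with the mean and variance of $\xi(T)$.

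We need the local limit theorem: if $|T|\ge n/2$ and $s$ has the parity of $|T|$, then
\begin{equation}\label{eq:llt}
\Pb(\xi(T)=s)=2\varphi_T(s)+O(1/n).
\end{equation}
To see this, write the left side as $\frac1\pi\int_{-\pi/2}^{\pi/2}e^{-\mathrm i\theta s}\prod_{u\in T}\Ex e^{\mathrm i\theta\xi_u}\,d\theta$. The same integral over $\mathbb R$, with the factors $e^{\mathrm i\theta\mu_u-(1-\mu_u^2)\theta^2/2}$, equals $2\varphi_T(s)$, and its part outside $[-\frac\pi2,\frac\pi2]$ is exponentially small. Inside that interval, corresponding factors differ by $O(|\theta|^3)$, and all have modulus at most $e^{-c\theta^2}$ for an absolute $c>0$. So the two products differ by $O(|T||\theta|^3e^{-c(|T|-1)\theta^2})$, which integrates to $O(1/n)$.

Now let $1\le|S|\le n/2$ and $T=N\setminus S$, and let $H$ be a half-line. By independence and \eqref{eq:llt},
\[
\Pb\big(\xi(S)\in H,\ \xi(N)=s_0\big)=2\,\Ex\big[\one_H(\xi(S))\,\varphi_T(s_0-\xi(S))\big]+O(1/n).
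\]
The function $s\mapsto\one_H(s)\varphi_T(s_0-s)$ has total variation $O(n^{-1/2})$. By the Berry--Esseen theorem and integration by parts, the right side is therefore
\[
2\int_H\varphi_S(s)\varphi_T(s_0-s)\,ds+O\big((n|S|)^{-1/2}\big).
\]
We divide by $\Pb(\xi(N)=s_0)=2\varphi_N(s_0)+O(1/n)$, which has order $n^{-1/2}$ because $\mu(N)=0$. This gives
\[
\Pb(x(S)\in H)=\int_H\frac{\varphi_S(s)\varphi_T(s_0-s)}{\varphi_N(s_0)}\,ds+O\big(|S|^{-1/2}\big).
\]
The integrand is a normal density with variance $\tau_\mu(S)^2$ and with mean within $2$ of $\mu(S)$. As $\tau_\mu(S)^2\ge|S|/4$, moving the mean or the endpoint of $H$ by at most $2$ changes the integral by $O(|S|^{-1/2})$. Taking $H=(0,\infty)$ proves the lemma for $S$. Taking $H=(-\infty,s_0)$ proves it for $T$, since $x(T)=s_0-x(S)$, $\mu(T)=-\mu(S)$ and $\tau_\mu(T)=\tau_\mu(S)$.
\end{proof}

\subsection*{Proof of Lemma~\ref{lem:noise}}

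\begin{proof}
Since $\Lambda$ is linear and $\|M^\circ\|\le2\|M\|$, it suffices to show that $|\Lambda(M)|=O(\ell^4n/\sqrt D)$ when $\|M^\circ(g)\|\le1$ for all $g$. Put $\nu_i=a_i^\top M^\circ a_i$, so that $|\nu_i|\le1$.

\medskip\noindent\emph{A random bias.}
Fix $\eta\in[-1,1]$. Let $g'$ be an independent copy of $g$, and let
\[
y=g+\big(\Id+\eta M^\circ(g)\big)^{1/2}g' .
\]
Given $g$, the vector $y$ is Gaussian with mean $g$, and its covariance matrix has unit diagonal and norm at most $2$. In particular each $y_u$ is distributed as $\sqrt2Z$. Let $\chi(s)$ be the point of $[-\ell/4,\ell/4]$ nearest to $s$. Put $z_u=\chi(y_u)$, let $\bar z$ be the average of the $z_u$, and let
\[
\mu=t\,(z-\bar z\,\one_N).
\]
This vector is always a bias.

\medskip\noindent\emph{A variance bound.}
For every Lipschitz $f\colon\mathbb R\to\mathbb R$ and every $c\in\mathbb R^N$,
\begin{equation}\label{eq:variance}
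\Var\sum_uc_uf(y_u)\le3\,\|c\|^2\,\Ex\big[f'(\sqrt2Z)^2\big].
\end{equation}
Indeed, by the Poincar\'e inequality, the conditional variance given $g$ has expectation at most $2\|c\|^2\Ex[f'(\sqrt2Z)^2]$. The conditional mean is $\sum_uc_u\tilde f(g_u)$, where $\tilde f(s)=\Ex f(s+Z)$. Its terms are independent, and $\Var\tilde f(g_u)\le\Ex[f'(\sqrt2Z)^2]$ by the Poincar\'e and Jensen inequalities. Adding the two contributions gives \eqref{eq:variance}.

\medskip\noindent\emph{The expected gain.}
Fix $i\in I$. Apply \eqref{eq:variance} with $c=a_i$ and the odd function $f(s)=s-\chi(s)$. We get
\[
\Ex\ip{a_i}{y-z}^2\le3\,\Pb\big(\sqrt2|Z|>\ell/4\big)\le6e^{-\ell^2/64}=O(1/D).
\]
Since $\mu(S_i)/\sigma_i=\ip{a_i}\mu=t\ip{a_i}z$, it follows that
\begin{equation}\label{eq:mean}
\Ex\big|\mu(S_i)/\sigma_i-t\ip{a_i}y\big|=O(D^{-1/2}).
\end{equation}

Next let $T$ be one of $S_i$, $N\setminus S_i$ and $N$, so $|T|\ge\kappa^2D$. Apply \eqref{eq:variance} with $c=\one_T/|T|$, first to $f=\chi$ and then to $f=\chi^2$. The averages of $z_u$ and of $z_u^2$ over $T$ thus have variance $O(1/D)$. Their means are $0$ and $2-O(1/D)$, respectively. Expanding $\mu_u^2=t^2(z_u-\bar z)^2$, we obtain
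\[
\Ex\big|V_\mu(T)/|T|-(1-2t^2)\big|=O(D^{-1/2})\qquad\text{for }T\in\{S_i,N\setminus S_i\}.
\]
Because $1/\sigma_i^2=1/d_i+1/(n-d_i)$, the ratio $\tau_\mu(S_i)^2/\sigma_i^2$ lies between these two values of $V_\mu(T)/|T|$. Hence
\begin{equation}\label{eq:spread}
\Ex\big|\tau_\mu(S_i)^2/\sigma_i^2-(1-2t^2)\big|=O(D^{-1/2}).
\end{equation}
The map $(r,w)\mapsto\Psi(r/\sqrt w)$ is Lipschitz on $\mathbb R\times[\frac12,1]$. So \eqref{eq:mean} and \eqref{eq:spread} give
\[
\Ex\,\Psi\Big(\frac{\mu(S_i)}{\tau_\mu(S_i)}\Big)=\Ex\,\Psi\Big(\frac{t\ip{a_i}y}{\sqrt{1-2t^2}}\Big)+O(D^{-1/2}).
\]
Given $g$, the variable $\ip{a_i}y$ is normal with mean $h_i$ and variance $1+\eta\nu_i$. Using the identity $\Ex\,\Psi(r+sZ)=\Psi(r/\sqrt{1+s^2})$ and summing over $I$, we find
\[
\Ex\,G_I(\mu)=\Gamma(\eta)+O(n/\sqrt D),\qquad\text{where}\quad
\Gamma(\eta)=\sum_{i\in I}\Ex\,\Psi\Big(\frac{\sqrt\beta\,h_i}{\sqrt{1+\beta\eta\nu_i}}\Big).
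\]
By Lemma~\ref{lem:core}(iii), $|\Gamma(\eta)|=O(n/\sqrt D)$ uniformly for $\eta\in[-1,1]$.

\medskip\noindent\emph{The derivative at zero.}
For complex $\eta$ with $|\eta|<2$ we have $|\beta\eta\nu_i|\le\frac12$. So, with the principal square root, every argument of $\Psi$ in the definition of $\Gamma$ makes an angle of at most $\pi/12$ with the real line. For such $s$ we have $\operatorname{Re}s^2\ge|s|^2/2$, and integrating along a ray shows that $|\Psi|\le1$ there. Thus $\Gamma$ is analytic and bounded by $n$ on the disc $|\eta|<2$.

By Cauchy's estimates, the $j$-th Taylor coefficient of $\Gamma$ has modulus at most $2^{-j}n$. On $[-1,1]$, the Taylor polynomial of degree $\lceil\ell\rceil$ therefore differs from $\Gamma$ by at most $2^{-\ell}n\le n/\sqrt D$, so it is $O(n/\sqrt D)$ there. Bernstein's inequality gives $|\Gamma'(0)|=O(\ell n/\sqrt D)$. Finally, differentiating under the expectation,
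\[
\Gamma'(0)=-\frac{\beta^{3/2}}{2\sqrt{2\pi}}\,\Lambda(M).
\]
Since $\beta\ge\ell^{-2}$, we conclude that $|\Lambda(M)|=O(\ell^4n/\sqrt D)$.
\end{proof}

\end{document}
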